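\documentclass[aps,pre,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\cN}{{\cal N}}
\newcommand{\td}{\tilde d}

\begin{document}

\title{The degeneracy distribution of the filter $010$ from one tiling identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
A filter sends many inputs to one output, and their number is the degeneracy of that output. Baxter, da Costa, Dorogovtsev, and Mendes found the exact distribution of degeneracies when the filter marking the pattern $010$ acts on all $2^n$ binary rings of length $n$. We give a shorter proof, valid for every $n$. The zeroes of an input cut the ring into tiles, and the filter reports the tiles of length two. One elementary identity for tilings then yields the degeneracies, their distribution, and the recursions that it obeys. It also yields the large $n$ asymptotics at fixed degeneracy. Here the original formula keeps one factorization of the degeneracy, and we show by an example that a sum over all the longest factorizations is needed. Finally, we prove that, with both logarithmic axes divided by $n$, the tail of the cumulative distribution tends to a strictly concave curve, and so is not a power law.
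\end{abstract}

\maketitle

\section{Introduction}
\label{s1}

Filtering and compression discard information, so an output usually does not determine its input. The number of inputs compatible with an output is called its degeneracy. Broad distributions of degeneracies have been linked to informative representations of data \cite{cubero}, which makes exactly solvable examples valuable.

Baxter, da Costa, Dorogovtsev, and Mendes \cite{baxter} solved one such example, the filter that marks isolated ones in a binary ring. Their main result is the exact number $\cN(d,n)$ of outputs of degeneracy $d$ for the complete set of inputs of length $n$. The derivation joins several separate arguments. The degeneracy of a string of zeroes is found by inserting digits and then correcting for both unwanted and missing configurations. The all-zero output is treated by a case distinction and a convolution. Further arguments count the outputs and produce recursions for $\cN(d,n)$. A later paper \cite{networks} obtains the growth constants for longer patterns, again by constructing recursions.

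The same filter is the elementary cellular automaton with rule number $4$, and preimages of cellular automata have long been studied \cite{jen}. The closest work is that of Shreim {\em et al.} \cite{shreim}. Using two $4\times4$ transfer matrices, they had already expressed the degeneracy as a product over strings of zeroes and the largest degeneracy as a trace. They described the distribution itself approximately and numerically. Their conclusion that it obeys multiscaling was questioned in Ref.~\cite{liou}.

In the present work we prove the result of Ref.~\cite{baxter} by reading both inputs and outputs as tilings of the ring. An input is cut at its zeroes and an output at its ones. One identity, proved in a few lines, counts tilings of both kinds and replaces all of the separate arguments. The theorem consists of Eqs.~(\ref{product})--(\ref{dD}) for the degeneracies and Eq.~(\ref{main}) for their distribution, together with the recursion (\ref{rec}) and the number of outputs (\ref{M}).

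The tools are classical. Binary strings without isolated ones were counted by Austin and Guy \cite{austin}, and the equivalent compositions without a part $2$ by Chinn and Heubach \cite{chinn}. Opening a ring at the tile covering a fixed place is a standard device \cite{benjamin}. The resulting identity is a form of the Newton--Girard--Waring formulas \cite{gould}, and our use of generating functions and their poles follows Ref.~\cite{flajolet}. Our contribution is the reduction of the whole exact solution to this identity, and its consequences for large $n$.

Section~\ref{s2} fixes the notation. The complete proof of the theorem is in Secs.~\ref{s3}, \ref{s4}, and \ref{s5}, and uses no outside results. In Sec.~\ref{s6} we turn to large $n$, correct the asymptotic formula of Ref.~\cite{baxter} at fixed $d$, and describe the tail of the distribution. Section~\ref{s7} compares the proofs. The Appendices put the recursion in the form used in Ref.~\cite{baxter} and give the example that makes the correction necessary.

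\section{The filtering problem}
\label{s2}

Take a ring of $n\geq1$ labeled sites joined by $n$ bonds. The inputs are all $2^n$ strings $(x_i)$, $x_i=0,1$, with indices taken modulo $n$. The output is
\begin{equation}
y_i=(1-x_{i-1})\,x_i\,(1-x_{i+1}).
\label{filter}
\end{equation}
Let $d(y)$ be the number of inputs producing $y$, let $\cN(d,n)$ be the number of outputs with $d(y)=d\geq1$, and let $M(n)$ be the number of all outputs. We write $d_D(n)$ for the degeneracy of the all-zero output and $\cN_+(d,n)$ for the contribution of the other outputs, so that
\begin{equation}
\cN(d,n)=\delta\bigl(d,d_D(n)\bigr)+\cN_+(d,n),
\label{split}
\end{equation}
where $\delta$ is the Kronecker symbol. Below, $[z^n]F$ is the coefficient of $z^n$ in $F$, and $\cong$ means that the ratio of the two sides tends to $1$. Until Sec.~\ref{s6} all power series are formal.

\section{Filtering as a tiling problem}
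\label{s3}

A nonempty set of marked sites cuts the ring into arcs, which we call tiles. The length of a tile is its number of bonds, so a single mark gives one tile of length $n$. A segment with both ends marked is tiled in the same way, and a segment of length $0$ has one, empty, tiling. Give each tile of length $k$ a weight $t_k$, give a tiling the product of the weights of its tiles, and put $T(z)=\sum_{k\geq1}t_kz^k$.

A tiling of a segment is a sequence of tiles, so segments have the generating function $\sum_{m\geq0}T^m=1/(1-T)$. On the ring, fix one bond. If the tile covering it has length $k$, this tile has $k$ possible positions and leaves a segment of length $n-k$. The total weight of the tilings of the ring is therefore
\begin{equation}
[z^n]\,\frac{zT'(z)}{1-T(z)}=n\,[z^n]\ln\frac{1}{1-T(z)}.
\label{ring}
\end{equation}
This is the only counting identity we need. To evaluate it we use $n[z^n]\ln[1/(1-az)]=a^n$.

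Now mark the zeroes of an input. This is a bijection between the inputs other than $11\ldots1$ and the tilings of the ring. By Eq.~(\ref{filter}), $y_i=1$ exactly when $i$ is the middle site of a tile of length two, a dimer. Thus {\em the output records the positions of the dimers and nothing else}.

\section{Degeneracies of individual outputs}
\label{s4}

The inputs with a given output differ only in how the space between the dimers is filled with other tiles. These tiles have $T=z/(1-z)-z^2$, that is,
\begin{equation}
\frac{1}{1-T}=\frac{1-z}{Q(z)},\qquad Q(z)=1-2z+z^2-z^3 .
\label{Q}
\end{equation}
Here $Q=\prod_{j=1}^3(1-z_jz)$, where the $z_j$ are the roots of $z^3=2z^2-z+1$. One root is $z_1\equiv z_d=1.75488\ldots$, and the other two are complex conjugates of modulus $z_d^{-1/2}<1$.

Dimers do not overlap, so an output has no adjacent ones. Consider a string $y$ with $m\geq1$ ones, followed around the ring by $\ell_1,\ldots,\ell_m\geq1$ zeroes, respectively. Its $m$ dimers leave segments of lengths $\ell_i-1$, which are to be tiled independently without dimers. Hence
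\begin{equation}
d(y)=\prod_{i=1}^m\td(\ell_i),\qquad
\sum_{\ell\geq1}\td(\ell)z^{\ell-1}=\frac{1-z}{Q(z)} .
\label{product}
\end{equation}
Unit tiles fill any segment, so $\td(\ell)\geq1$ and every such string is an output. The numbers $\td(\ell)$ are the prime degeneracies of Ref.~\cite{baxter}. Multiplying their series by $Q$ gives $\td(1)=\td(2)=\td(3)=1$ and, for $\ell\geq4$,
\begin{equation}
\td(\ell)=2\td(\ell-1)-\td(\ell-2)+\td(\ell-3).
\label{drec}
\end{equation}
Expanding the same series in partial fractions gives
\begin{equation}
\td(\ell)=\sum_{j=1}^3C_jz_j^\ell,\qquad
C_j=\frac{z_j-1}{\prod_{k\neq j}(z_j-z_k)} .
\label{dexp}
\end{equation}

The all-zero output comes from the input $11\ldots1$ and from the tilings of the whole ring without dimers. By Eqs.~(\ref{ring}) and (\ref{Q}),
\begin{equation}
d_D(n)=1+n[z^n]\ln\frac{1-z}{Q(z)}=z_1^n+z_2^n+z_3^n ,
\label{dD}
\end{equation}
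since the factor $1-z$ contributes $-1$ and cancels the exceptional input. In particular, $d_D(n)$ also obeys the recursion (\ref{drec}), and $d_D(n)\cong z_d^n$.

Every other output $y$ has a strictly smaller degeneracy. Indeed, cutting each dimer into two unit tiles maps the inputs of $y$ injectively to inputs of the all-zero output, and it never produces $11\ldots1$.

\section{Calculating the exact degeneracy distribution}
\label{s5}

Next mark the ones of an output. By Sec.~\ref{s4}, the nonzero outputs are exactly the tilings of the ring with tiles of lengths $\ell+1\geq2$. For real $s$, give a tile of length $\ell+1$ the weight $\td(\ell)^s$, so that $T$ becomes
\begin{equation}
G_s(z)=\sum_{\ell\geq1}\td(\ell)^sz^{\ell+1}.
\label{G}
\end{equation}
By Eq.~(\ref{product}) an output $y$ has weight $d(y)^s$, and Eq.~(\ref{ring}) reads
\begin{equation}
\sum_d\cN_+(d,n)\,d^s=[z^n]\frac{zG_s'}{1-G_s}=n[z^n]\ln\frac{1}{1-G_s}.
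\label{master}
\end{equation}
For each $n$ these expressions are finite linear combinations of the linearly independent functions $s\mapsto d^s$. We may therefore compare the coefficients of $d^s$. The rest of the theorem follows by reading Eq.~(\ref{master}) in three ways.

(i) Expand the logarithm as $\sum_{m\geq1}G_s^m/m$ and apply the multinomial theorem. With Eq.~(\ref{split}), this gives the exact distribution
\begin{multline}
\cN(d,n)=\delta\bigl(d,\,z_1^n+z_2^n+z_3^n\bigr)\\
+\sum_{\mu}\frac{n\,(m-1)!}{\prod_\ell\mu_\ell!}\,
\delta\Bigl(d,\prod_\ell\td(\ell)^{\mu_\ell}\Bigr).
\label{main}
\end{multline}
The sum is over nonnegative integers $\mu_1,\mu_2,\ldots$ with $\sum_\ell(\ell+1)\mu_\ell=n$, and $m=\sum_\ell\mu_\ell$. Equivalently, it is over all $m\geq1$ and all partitions of $n-m$ into $m$ parts. The coefficients are positive, so the spectrum of degeneracies consists precisely of $d_D(n)$ and the products appearing here.

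(ii) Multiply the series $zG_s'/(1-G_s)$ by $1-G_s$. This gives $\cN_+(d,1)=0$ and, for $n\geq2$,
\begin{multline}
\cN_+(d,n)=n\,\delta\bigl(d,\td(n-1)\bigr)\\
+\sum_{\ell=1}^{n-2}\cN_+\bigl(d/\td(\ell),\,n-\ell-1\bigr),
\label{rec}
\end{multline}
where $\cN_+$ vanishes if its first argument is not an integer. The first term supplies all initial conditions.

(iii) Set $s=0$, so that $1/(1-G_0)=(1-z)/(1-z-z^2)$. As in Eq.~(\ref{dD}), the factor $1-z$ contributes $-1$, which now cancels the all-zero output. Thus $M(n)=n[z^n]\ln[1/(1-z-z^2)]$. Factoring the quadratic, or expanding in powers of $z+z^2$, gives
\begin{equation}
M(n)=z_g^n+(-z_g)^{-n}=\sum_{k=0}^{\lfloor n/2\rfloor}\frac{n}{n-k}\binom{n-k}{k},
\label{M}
\end{equation}
where $z_g=(1+\sqrt5)/2$. This completes the proof of the theorem.

For example, at $n=6$ the tile lengths $2{+}2{+}2$, $3{+}3$, and $2{+}4$ give $2+3+6=11$ outputs of degeneracy $1$. A single tile gives $6$ outputs of degeneracy $4$, and $d_D(6)=29$. These account for all $11+24+29=2^6$ inputs.

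\section{Degeneracy distribution for large input sizes}
\label{s6}

\subsection{Fixed degeneracy}

The sequence $\td(\ell)$ increases strictly from $\ell=3$ on. To see this, append a unit tile to each dimer-free tiling of a segment of length $\ell-1$. This map is injective and misses the single tile of length $\ell\geq3$. Hence $G_s=U+V$, where $U=z^2+z^3+z^4$ and $V$ contains only terms with $\td(\ell)\geq2$. We expand
\begin{equation}
\ln\frac1{1-G_s}=\ln\frac1{1-U}+\sum_{r\geq1}\frac{V^r}{r\,(1-U)^r}.
\label{UV}
\end{equation}

Only the first term contributes to $d=1$, and $d_D(n)\geq2$. So $\cN(1,n)$ is the sum of the $n$th powers of the roots of $z^4-z^2-z-1=(z+1)(z^3-z^2-1)$. These are $z_a=1.46557\ldots$, $-1$, and two complex roots of modulus $z_a^{-1/2}$. In particular, $\cN(1,n)\cong z_a^n$.

By a factorization of $d>1$ we mean a sequence of nonnegative integers $\nu=(\nu_4,\nu_5,\ldots)$ with $d=\prod_{\ell\geq4}\td(\ell)^{\nu_\ell}$. There are finitely many of them. Call $r=\sum\nu_\ell$ the length of $\nu$, and put $h=\sum(\ell-4)\nu_\ell$, so that $\sum(\ell+1)\nu_\ell=5r+h$. The coefficient of $d^s$ in Eq.~(\ref{UV}) gives, exactly,
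\begin{equation}
\cN_+(d,n)=n\sum_\nu\frac{(r-1)!}{\prod_\ell\nu_\ell!}\,[z^{n-5r-h}]\frac1{(1-U)^r}.
\label{fixed}
\end{equation}
If $d$ has no factorization, this vanishes for all $n$.

The unique zero of $1-U$ of smallest modulus is $1/z_a$. Near it $1-U\cong\kappa(1-z_az)$, with $\kappa=2z_a^{-2}+3z_a^{-3}+4z_a^{-4}$. Partial fractions then give
\begin{equation}
[z^j]\frac1{(1-U)^r}=\frac{j^{r-1}z_a^j}{(r-1)!\,\kappa^r}\,[1+O(1/j)].
\end{equation}
A factorization of length $r$ thus contributes a positive term of order $n^rz_a^n$. Also, $d_D(n)>d$ for large $n$. Consequently, for every fixed $d>1$ that has a factorization,
\begin{multline}
\cN(d,n)=\Bigl[\frac{n}{z_a(2z_a^2+3z_a+4)}\Bigr]^{R}\\
\times\sum_{\nu:\,r=R}\frac{z_a^{\,n-h}}{\prod_\ell\nu_\ell!}\;[1+O(1/n)],
\label{asym}
\end{multline}
where $R$ is the greatest length of a factorization of $d$, and the error term depends on $d$.

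A longest factorization has $\nu_5=0$, because $\td(5)=\td(4)^2$. Each term of Eq.~(\ref{asym}) therefore has the form of Eq.~(A14) of Ref.~\cite{baxter}. That formula keeps a single term, since a numerical search had suggested that the longest factorization is unique. Uniqueness fails for
\begin{equation}
d_*=21\cdot200^2\cdot351=12^3\cdot170625,
\label{dstar}
\end{equation}
as we prove in Appendix~\ref{aB}. The one-term formula is thus not valid for all $d$, and Eq.~(\ref{asym}) replaces it.

\subsection{Moments and the tail}

Fix a real $s$. Since $\td(\ell)\cong C_1z_d^\ell$, the function $G_s$ increases from $0$ to $\infty$ on $[0,z_d^{-s})$. So there is a unique $c_s>z_d^s$ with $G_s(1/c_s)=1$. The coefficients of $z^2,z^3,\ldots$ in $G_s$ are positive. By the triangle inequality, $1/c_s$ is then the only zero of $1-G_s$ in $|z|\leq1/c_s$, and it is simple because $G_s'(1/c_s)>0$. Hence $zG_s'/(1-G_s)-1/(1-c_sz)$ is analytic in a larger disk. The all-zero output adds only $O(z_d^{sn})$ to Eq.~(\ref{master}), so
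\begin{equation}
\sum_dd^s\,\cN(d,n)\cong c_s^n .
\label{moments}
\end{equation}
This identifies the growth constants of the moments listed in Appendix~B of Ref.~\cite{baxter}.

The function $\Lambda(s)=\ln c_s$ is smooth by the implicit function theorem. Put $p_\ell=\td(\ell)^sc_s^{-\ell-1}$ and $q_\ell=\ln\td(\ell)-(\ell+1)\Lambda'$. Differentiating $\sum p_\ell=1$ once and twice gives
\begin{equation}
\sum_\ell p_\ell q_\ell=0,\qquad
\Lambda''\sum_\ell(\ell+1)p_\ell=\sum_\ell p_\ell q_\ell^2 .
\end{equation}
The first relation shows that $\Lambda'>0$. Then $q_1\neq0$, and the second shows that $\Lambda''>0$. For $s\geq0$ the moment (\ref{moments}) is at most $M(n)d_D(n)^s$, so $z_d^s<c_s\leq z_gz_d^s$. It follows that $\Lambda'(s)\to\ln z_d$ as $s\to\infty$.

We now use the G\"artner--Ellis theorem \cite{dembo}. It states that if real random variables $X_n$ satisfy $n^{-1}\ln\langle e^{sX_n}\rangle\to\lambda(s)$, with $\lambda$ finite and differentiable on the whole real line, then $X_n/n$ obeys the large deviation principle with rate $I(u)=\sup_s[su-\lambda(s)]$. Take $X_n=\ln d(y)$, with $y$ uniform among the $M(n)$ outputs. By Eq.~(\ref{moments}), $\lambda(s)=\Lambda(s)-\Lambda(0)$. At $u=\Lambda'(s)$ with $s>0$, the rate is continuous, equals $su-\lambda(s)$, and does not decrease to the right. So $\cN_{\rm cum}(d,n)=\sum_{d'\geq d}\cN(d',n)$ satisfies
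\begin{equation}
\lim_{n\to\infty}\frac{\ln\cN_{\rm cum}(e^{nu},n)}{n}=\Lambda(s)-su,
\qquad u=\Lambda'(s),
\label{tail}
\end{equation}
for every $s>0$. The derivative of the right-hand side with respect to $u$ is $-s$. As $u$ runs from $\Lambda'(0)$ to $\ln z_d$, the slope of the limiting log-log curve therefore falls strictly from $0$ to $-\infty$. In this sense the tail decays faster than a power law. For the cumulative distribution in this range, Eq.~(\ref{tail}) establishes multiscaling of the kind proposed in Ref.~\cite{shreim}.

\section{Discussion and conclusions}
\label{s7}

Table~\ref{t1} matches the parts of the exact solution with their two derivations. The product rule and the count of permutations were already short in Ref.~\cite{baxter}. The saving lies in the other steps, which no longer need arguments of their own. Strings of zeroes and the all-zero output are the segment and ring versions of one tiling problem, which explains why they share a recursion. The explicit distribution and its recursions are two expansions of one series, and no small systems have to be enumerated for initial values.

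\begin{table*}[t]
\caption{The exact solution in Ref.~\cite{baxter} and in the present work. Equation numbers in the middle column refer to Ref.~\cite{baxter}.}
\label{t1}
\begin{ruledtabular}
\begin{tabular}{lll}
Quantity & Derivation in Ref.~\cite{baxter} & Derivation here\\
\hline
$\td(\ell)$ & insertion of digits with two corrections, (10)--(13) & geometric series, (\ref{product})--(\ref{dexp})\\
$d_D(n)$ & two cases, convolution, recursion, initial values, (17)--(19) & logarithm of that series, (\ref{dD})\\
$\cN(d,n)$ & partitions and their permutations, (21)--(26) & expand (\ref{master})\\
Recursions & insertion of blocks, separate initial values, (A3)--(A13) & clear the denominator in (\ref{master})\\
$M(n)$ & two binomial counts and a recursion, (4)--(6), (A1), (A2) & set $s=0$ in (\ref{master})\\
\end{tabular}
\end{ruledtabular}
\end{table*}

The transfer matrices of Ref.~\cite{shreim} give another route to the first two rows of the table. On that route one builds the matrices, finds their spectral data, and still has to count the outputs by a different method. With tilings, the cubic $Q$ is read off from the list of allowed tile lengths, and the same identity counts the outputs.

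The proof in Secs.~\ref{s3}--\ref{s5} adapts directly to the pattern made of $a-1\geq1$ ones between two zeroes, since this filter reports the tiles of length $a$. One replaces $Q$ by $Q_a=1-2z+z^a-z^{a+1}$. The all-zero output then has degeneracy $n[z^n]\ln(1/Q_a)$, and Eq.~(\ref{master}) holds with $G_s=\sum_{j\geq0}b_j^sz^{j+a}$, where $b_j=[z^j](1-z)/Q_a$.

Reference~\cite{baxter} also reports numerical observations, among them a fit of the cumulative distribution by $e^{-c\ln^\alpha d}$ with $\alpha$ near $2.3$, and a comparison of the entropies of different filters. They are not part of its exact solution, and we do not claim them. What we have proved about the tail is Eq.~(\ref{tail}).

In summary, the filter $010$ on a ring reports the dimers of a tiling. For the complete input set of any length, this observation and Eq.~(\ref{ring}) give the exact statistics of the outputs.

\appendix

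\section{Recursions in homogeneous form}
\label{aA}

Here we recover the recursions as they are written in Ref.~\cite{baxter}, where the all-zero output is likewise set aside. For $d=1$, Eq.~(\ref{rec}) gives the values $0,2,3,6$ at $n=1,2,3,4$. For $n\geq5$ only its terms with $\ell=1,2,3$ remain.

Let $d>1$ have a factorization. Let ${\cal L}(d)$ be the set of $\ell\geq4$ occurring in its factorizations, and let $L=\max{\cal L}(d)$. In Eq.~(\ref{rec}), a term with $\ell\geq4$ vanishes unless $\ell\in{\cal L}(d)$. For $n>L+1$ the first term vanishes too, leaving
\begin{multline}
\cN_+(d,n)=\sum_{k=2}^4\cN_+(d,n-k)\\
+\sum_{\ell\in{\cal L}(d)}\cN_+\bigl(d/\td(\ell),n-\ell-1\bigr).
\end{multline}
This is Eq.~(A12) of Ref.~\cite{baxter}.

For the initial values, take a nonzero output $y$, keep one fixed dimer, and halve all the others. This injection shows that $d(y)\leq\td(n-1)$. If $n\geq5$ and $y$ has at least two ones, the inequality is strict, because the tiling by the kept dimer and one tile of length $n-2$ is missed. Now $d\geq\td(L)>\td(\ell)$ for all $\ell<L$. Therefore $\cN_+(d,n)=0$ for $n\leq L$, and
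\begin{equation}
\cN_+(d,L+1)=(L+1)\,\delta\bigl(d,\td(L)\bigr).
\end{equation}
These are the conditions (A13) of Ref.~\cite{baxter}.

\section{A degeneracy with two longest factorizations}
\label{aB}

The number in Eq.~(\ref{dstar}) is
\begin{equation}
d_*=294840000=2^6\cdot3^4\cdot5^4\cdot7\cdot13 .
\end{equation}
Its two expressions arise by combining two of the multiplicative relations found in Ref.~\cite{baxter}. We show that it has no other factorization.

By Eq.~(\ref{drec}), the values $\td(4),\ldots,\td(37)$ are
2, 4, 7, 12, 21, 37, 65, 114, 200, 351, 616, 1081, 1897, 3329, 5842, 10252, 17991, 31572, 55405, 97229, 170625, 299426, 525456, 922111, 1618192, 2839729, 4983377, 8745217, 15346786, 26931732, 47261895, 82938844, 145547525, and 255418101.
The next value, 448227521, exceeds $d_*$. Division shows that the only ones dividing $d_*$ are
\begin{equation}
2,\ 4,\ 7,\ 12,\ 21,\ 65,\ 200,\ 351,\ 170625 .
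\end{equation}
A factorization of $d_*$ contains exactly one multiple of $13$, which is $65$, $351$, or $170625$. Among the remaining divisors, the only multiple of $5$ is $200=2^3\cdot5^2$.

(i) The choice $65$ leaves $5^3$ to be supplied by copies of $200$, which is impossible.

(ii) The choice $351$ forces $200^2$ and leaves $21$. This cannot be split, since $3$ is not in the list.

(iii) The choice $170625$ leaves $2^6\cdot3^3$. The only available multiple of $3$ is then $12$, which forces $12^3$.

So the two factorizations are $\td(8)\,\td(12)^2\,\td(13)$ and $\td(7)^3\,\td(24)$. Both have $r=4$, $h=29$, and $\nu_4=0$, so the rule of Ref.~\cite{baxter}, which maximizes $\nu_4$, does not separate them. Equation~(\ref{asym}) gives
\begin{equation}
\cN(d_*,n)\cong\Bigl(\frac1{2!}+\frac1{3!}\Bigr)
\frac{n^4\,z_a^{\,n-29}}{[z_a(2z_a^2+3z_a+4)]^4}.
\end{equation}
Either term alone is too small, by a factor of $4/3$ or $4$.

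\end{document}
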